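\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=.85in]{geometry}
\usepackage{enumitem}
\usepackage[bookmarks=false]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fx}{\mathfrak{x}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[When Kalman filter control of many agents is optimal]{When Kalman filter control of many agents is optimal: phase transitions and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

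\begin{document}

\begin{abstract}
A planner controls $N$ finite-state agents from Poisson signals. Palmer showed that the cost of a Kalman filter policy is the mean-field value plus a linear-quadratic-Gaussian (LQG) correction of order $1/N$. He conjectured that no policy improves this correction when the mean-field minimizer is unique and its Riccati equation is solvable. We show that the conjecture is false as stated: for every $\varepsilon>0$ there is a smooth example in which the signals are worth at least $N^{-1/2-\varepsilon}$.

Our main result proves the lower bound in a setting where neither of those two hypotheses is needed. Consider a smooth, fully actuated model with bounded rates that satisfies the usual convexity condition and a strict Weierstrass condition, started from a known interior state. Then the $1/N$ correction is the least LQG correction among all mean-field minimizers, however many or degenerate they are. If a fraction $\theta_N$ of the initial states is unknown, the formula persists when $\theta_N^2\log N\to0$. The Ising model at a critical horizon shows that this condition is sharp, and an epidemic model shows that full actuation cannot be omitted.
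\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The usual way to control a noisy nonlinear system from partial observations is to plan a trajectory, linearize about it, and run a Kalman filter. Palmer \cite{P} analyzed this recipe for $N$ finite-state agents that emit Poisson signals. Its cost is $J^*+c/N+o(1/N)$, where $J^*$ is the mean-field value and $c$ comes from a linear-quadratic-Gaussian (LQG) problem. The matching lower bound over all policies is Theorem* 4.1 of \cite{P}, which is sketched there and explicitly left unproved. We call it the conjecture. It assumes that the mean-field minimizer is unique and that its backward Riccati equation is solvable on all of $[0,T]$. These hypotheses exclude phase transitions, where minimizers branch or tie.

With full information there is good reason for the exclusion. The general rate of convergence for finite-state agents is $N^{-1/2}$ \cite{Ce}; see \cite{Mu} for recent sharp rates with diffusions. A correction of the order of the noise variance is known where the limiting value function is smooth \cite{F,CJMS}. At its singular points a logarithm can appear, even for uniformly convex Hamiltonians \cite{F,CD,CG}. With partial information, the small-noise accuracy of Kalman-type filters is studied without control in \cite{Pi,Ku}, and trajectory-based LQG design is studied for smooth feedback laws in \cite{RCK}. We know of no earlier result that identifies the $1/N$ term under partial observations at a degenerate or non-unique optimum.

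Our main result, Theorem \ref{thm:main}, is that under noisy observations the LQG formula can survive every phase transition. We assume smooth data, bounded rates, a coercive cost, positive signal rates, and the convexity condition of \cite{P}. We also assume that the Hamiltonian has a unique nondegenerate maximizer at every time along each minimizer (the strict Weierstrass condition), and that the control can move the state in every direction (full actuation). If the initial state is interior and known, then
\[
 N(J_N^*-J^*)=\min_{X\in\M}c_N(X)+o(1).
\]
Here $J_N^*$ is the infimum of the cost over all policies adapted to the signals, $\M$ is the set of mean-field minimizers, and $c_N(X)$ is the LQG correction at $X$. The set $\M$ may be infinite, and the Riccati solution may blow up at time zero. A truncated Kalman policy attains the formula, and asymptotically optimal policies select the minimizers with the least correction.

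The reason is that information arrives slowly. Suppose that the initial states of a fraction $\theta_N$ of the agents are independent and unknown. At time $t$ the planner's estimate moves with variance of order at most $(\theta_N+t)^2/N$ per unit time. We show that no policy earns more than $C/t$ per unit of this variance. The product is integrable when $\theta_N=0$, and otherwise contributes $\theta_N^2\log N/N$. Accordingly the formula holds whenever $\theta_N^2\log N\to0$.

Three examples mark the limits of this result. In the Ising model of \cite{P} at a critical horizon, with bounded rates and a suitable range of couplings, the formula holds \emph{if and only if} $\theta_N^2\log N\to0$. In an SIR model with a suitable cost, which satisfies every assumption but full actuation, it fails by an unbounded amount even with a known initial state. The last example satisfies every hypothesis of the conjecture, yet has $J_N^*\le J^*-cN^{-1/2-1/(4p)}$, where $p$ is any prescribed positive integer. It is built so that the Weierstrass condition fails at a single instant. Thus the hypotheses of the conjecture imply no exponent better than the trivial $1/2$.

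We note some restrictions on the scope of these results.
\begin{itemize}
\item Time is continuous, the horizon is fixed, and the signal rates do not depend on the control.
\item We give no rate for the $o(1)$ term. In the Ising example we determine the order of the logarithmic term but not its constant.
\item The counterexample does not contradict the statements proved in \cite{P}. Remark \ref{rem:repair} explains how the Weierstrass condition repairs the conjecture in our setting.
\end{itemize}

\section{Many agent problem}

We use the model of \cite{P}. The empirical measure $\Sigma_t$ of $N$ agents lies in the simplex $\Delta^l$. Under the control $\alpha_t\in\R^m$, an agent in state $\sigma$ moves to $\gamma$ at rate $\beta(\sigma,\gamma,\Sigma_t,\alpha_t)$. It separately emits a signal of type $\upsilon\in\{1,\dots,\tilde l\}$ at rate $\tilde\beta(\sigma,\upsilon,\Sigma_t)$. The number of such signals up to time $t$ is $N\Upsilon^\upsilon_t$, and $(\mathcal G_t)$ is the filtration of $\Upsilon$. A policy is a $(\mathcal G_t)$-predictable control, and
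\[
 J_N[\alpha]=\E\Big[\int_0^TL(\Sigma_t,\alpha_t)\,dt+G(\Sigma_T)\Big],\qquad J_N^*=\inf_\alpha J_N[\alpha].
\]
The drift, the jump covariance and the signal rates are
\begin{gather*}
 b(S,A)=\sum_{\sigma\ne\gamma}S^\sigma\beta(\sigma,\gamma,S,A)(e_\gamma-e_\sigma),\qquad
 \tilde b^\upsilon(S)=\sum_\sigma S^\sigma\tilde\beta(\sigma,\upsilon,S),\\
 \Theta(S,A)=\sum_{\sigma\ne\gamma}S^\sigma\beta(\sigma,\gamma,S,A)(e_\gamma-e_\sigma)(e_\gamma-e_\sigma)^\top .
\end{gather*}
We identify the hyperplane containing $\Delta^l$ with $\R^d$, $d=l-1$. The following assumption is in force throughout.
\begin{enumerate}[label={\normalfont\bf A\arabic*}]
\item\label{A1} The data are smooth for $S$ near $\Delta^l$ and $A\in\R^m$. The rates and their derivatives are bounded, and each $\tilde b^\upsilon$ is positive in the interior of $\Delta^l$. The derivatives $D_S^jL$, $j=1,2,3$, are bounded, and $L\to\infty$ as $|A|\to\infty$, uniformly in $S$.
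\end{enumerate}
We extend the data to $S\in\R^d$ by composing with a smooth map that is the identity near $\Delta^l$ and is constant far away. In the general arguments we add a constant so that $L\ge0$.

Fix $S_0$ in the interior of $\Delta^l$. Initially, $\theta_NN$ agents are drawn independently from $S_0$. The others are placed deterministically, in such a way that
\[
 \zeta_N=N(\E\Sigma_0-S_0)
\]
is bounded. Thus $N\cov(\Sigma_0)=\theta_N\bar\Pi$, where $\bar\Pi=\operatorname{diag}(S_0)-S_0S_0^\top$. Constants $c,C>0$ never depend on $N$ or on the policy.

For a control path $A$, let $S^A$ solve $\dot S=b(S,A)$ from $S_0$. Since the rates are bounded, all trajectories started near $S_0$ remain in one compact subset of the interior of $\Delta^l$. For a policy $\alpha$, the process $S^\alpha$ is known to the planner. The difference $\xi_t=\Sigma_t-S_t^\alpha$ satisfies
\begin{equation}\label{eq:xi}
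 d\xi_t=\big(b(\Sigma_t,\alpha_t)-b(S_t^\alpha,\alpha_t)\big)dt+dM_t,\qquad d\langle M\rangle_t=N^{-1}\Theta(\Sigma_t,\alpha_t)\,dt,
\end{equation}
where the martingale $M$ has jumps of size $O(1/N)$. The Burkholder--Rosenthal and Gronwall inequalities give, for $2\le p<\infty$,
\begin{equation}\label{eq:mom}
 \Big\|\sup_{s\le t}|\xi_s|\Big\|_{L^p}\le C_p\Big(\sqrt{\frac{\theta_N+t}{N}}+\frac1N\Big),\qquad
 \E|\xi_t-\xi_s|^2\le \frac{C|t-s|}{N}.
\end{equation}

Let $\hat\Sigma_t,\hat b_t,\hat L_t,\hat\lambda^\upsilon_t$ be the conditional expectations of $\Sigma_t$, $b(\Sigma_t,\alpha_t)$, $L(\Sigma_t,\alpha_t)$, $\tilde b^\upsilon(\Sigma_t)$ given $\mathcal G_t$. The filtering equation for point processes \cite[Chapter IV]{Br} reads
\begin{equation}\label{eq:filter}
 d\hat\Sigma_t=\hat b_t\,dt+\sum_\upsilon j^\upsilon_{t-}\,N\big(d\Upsilon_t^\upsilon-\hat\lambda_t^\upsilon dt\big),\qquad
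 j_t^\upsilon=\frac{\cov(\Sigma_t,\tilde b^\upsilon(\Sigma_t)\,|\,\mathcal G_t)}{\hat\lambda_t^\upsilon},
\end{equation}
with $0/0=0$. Put $\Xi_t=\E[|\xi_t|^2\,|\,\mathcal G_t]$. Then
\begin{equation}\label{eq:jump}
 |j_t^\upsilon|\le C\,\Xi_t .
\end{equation}
Indeed, the numerator of $j^\upsilon_t$ is at most $C\Xi_t$, which suffices if $\hat\lambda_t^\upsilon\ge\frac12\tilde b^\upsilon(S_t^\alpha)$. Otherwise $\Xi_t\ge c$, while $j_t^\upsilon$ is bounded because $\hat\Sigma_t+j_t^\upsilon\in\Delta^l$.

\section{Mean-field approximation}

Let $J^{MF}[A]=\int_0^TL(S^A_t,A_t)dt+G(S_T^A)$ and $J^*=\inf J^{MF}$. Let $v(t,x)$ be the value of the same problem started from $x$ at time $t$. It is bounded and Lipschitz. By \eqref{eq:mom}, every policy of finite cost satisfies
\begin{equation}\label{eq:half}
 \big|J_N[\alpha]-\E J^{MF}[\alpha]\big|\le CN^{-1/2},\qquad\text{so}\qquad |J_N^*-J^*|\le CN^{-1/2}.
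\end{equation}

\subsection{Optimality Criterion}
Put $\mathcal H(S,A,P)=P\cdot b(S,A)-L(S,A)$. The co-state of a trajectory solves $-\dot P=D_S\mathcal H$ with $P_T=-DG(S_T)$. Let $\M$ be the set of minimizers $X=(S,A,P)$ of $J^{MF}$, and let $\M_t$ be the set of their positions at time $t$. By the maximum principle, $A_t$ maximizes $\mathcal H(S_t,\cdot,P_t)$ for almost every $t$. We will use the following assumptions.
\begin{enumerate}[label={\normalfont\bf A\arabic*},start=2]
\item\label{A2} (Convexity, as in \cite{P}.) For each $S\in\Delta^l$, the set $\{(b(S,A),z):A\in\R^m,\ z\ge L(S,A)\}$ is convex.
\item\label{A3} (Strict Weierstrass condition.) For every $X\in\M$ and every $t\in[0,T]$, the function $\mathcal H(S_t,\cdot,P_t)$ has exactly one maximizer, and its Hessian there is negative definite.
\item\label{A4} (Full actuation.) The map $D_Ab(S,A):\R^m\to\R^d$ is onto for all $A$ and all interior $S$.
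\end{enumerate}
No convexity in the state is assumed.

\begin{lemma}\label{lem:compact}
Assume \ref{A1}--\ref{A3}. If $J^{MF}[A^n]\to J^*$, then a subsequence of $A^n$ converges in measure to a minimizer, and the states and co-states converge uniformly. In particular, $\M$ is nonempty and compact. The function $H=\max_A\mathcal H$ is smooth near the minimizers, and they solve its Hamiltonian system.
\end{lemma}
\begin{proof}
We begin as in \cite[Theorem 3.1]{P}. By coercivity, a subsequence converges to a Young measure $(\mu_t)$ with cost at most $J^*$. By \ref{A2} and measurable selection, there is a control $A$ with the same trajectory and with $L(S_t,A_t)\le\int L(S_t,\cdot)\,d\mu_t$. This control is a minimizer, so equality holds almost everywhere. Hence
\[
\int\mathcal H(S_t,\cdot,P_t)\,d\mu_t=\mathcal H(S_t,A_t,P_t)=H(S_t,P_t).
\]
By \ref{A3}, $\mu_t$ is the point mass at $A_t$, which means convergence in measure. The states and co-states converge by Gronwall's inequality. Finally, \ref{A3}, coercivity and the implicit function theorem show that the maximizer of $\mathcal H$ is a smooth function of $(S,P)$ near each $(S_t,P_t)$.
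\end{proof}

From now on minimizers are taken to be smooth in $t$. Along a trajectory we write $E_t=D_Sb$ and $B_t=D_Ab$, and $\Phi(t,s)$ for the flow of $\dot y=E_ty$.

\subsection{The Cost-to-Come}
Call a Lipschitz function $f(t,x)$ a \emph{subsolution} if
\[
 \partial_tf+Df\cdot b(x,A)+L(x,A)\ge0\quad\text{for almost every $(t,x)$ and every $A$}.
\]
A lower bound on $J_N^*$ calls for a subsolution whose Hessian is bounded below. The value function need not have this property, so we run the problem forward instead. For $t\ge s$, set
\[
 h_{s,\psi}(t,x)=\inf\Big\{\psi(S_s)+\int_s^tL(S_r,A_r)\,dr:\ \dot S=b(S,A),\ S_t=x\Big\}.
\]
Combining forward and backward value functions is a familiar device in Hamilton--Jacobi theory \cite{CS,Be}.

Let $C_0=1+|J^*|+\sup|v|$. Fix $\Lambda\ge1+\operatorname{Lip}v(0,\cdot)$ so large that the closed ball of radius $(C_0+1)/\Lambda$ about $S_0$ is interior to $\Delta^l$. For $0\le\delta\le1$, define
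\[
 h^\delta=\min\{C_0,\,h_{0,\psi}\},\qquad \psi(y)=\Lambda\sqrt{\delta^2+|y-S_0|^2}.
\]
Bounds on Hessians in $x$ are meant in the sense of distributions.

\begin{lemma}\label{lem:come}
\textup{(i)} If $\psi$ is Lipschitz, then $-h_{s,\psi}$ is a subsolution. If also $D^2\psi\le K$ with $K\ge0$, then $D^2h_{s,\psi}\le C(1+K)$. The constant $C$ and the Lipschitz constant of $h_{s,\psi}$ depend on $\psi$ only through $\operatorname{Lip}\psi$.

\textup{(ii)} Assume \ref{A1}--\ref{A4}. Then $-h^\delta$ is a subsolution, and
\[
 D^2h^\delta(t,\cdot)\le\frac{C}{t+\delta},\qquad h^\delta+v\ge h^0+v\ge J^* .
\]
Moreover, $h^0(t,x)+v(t,x)=J^*$ exactly when $x\in\M_t$.
\end{lemma}
\begin{proof}
(i) For a fixed control, the backward flow from $(t,x)$ has first and second derivatives in $x$ that are bounded independently of the control. The resulting bounds in $x$ pass to the infimum. Lipschitz continuity in $t$ follows in one direction by using the control $0$, and in the other from $L\ge0$ and the boundedness of $b$. Concatenation gives $h(t',S_{t'})\le h(t,S_t)+\int_t^{t'}L$ along every trajectory, which is the subsolution property.

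(ii) Taking the minimum with a constant preserves the conclusions of (i), because $L\ge0$. This gives $D^2h^\delta\le C/\delta$. We next prove the bound $C/t$.

Replace a control by $0$ on the set where $|A|>R$, and let $\mu$ be the measure of that set. The backward trajectory moves by at most $C\mu$, so the cost increases by at most $\mu(C-\inf_{|A|>R}L)$. We may therefore restrict the infimum to $|A|\le R$, for a fixed $R$.

If $h^\delta(t,x)=C_0$, the second differences at $x$ are nonpositive. Otherwise take an $\varepsilon$-optimal trajectory ending at $x$, with $\varepsilon<1$ and $|A|\le R$. It starts in the ball chosen above, so by \ref{A4} the matrices $B_r$ have uniformly bounded right inverses $B_r^+$. For $|y|\le ct$, keep the starting point and perturb the control by $\pm a$, where
\[
 a_r=t^{-1}B_r^+\Phi(r,t)y,\qquad |a_r|\le1,\qquad\int_0^t|a_r|^2dr\le C|y|^2/t .
\]
The new endpoints are $x\pm y+O(|y|^2/t)$, and the first-order changes in the two costs cancel. Since $h^\delta$ is Lipschitz, letting $\varepsilon\to0$ gives
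\[
 h^\delta(t,x+y)+h^\delta(t,x-y)-2h^\delta(t,x)\le C|y|^2/t .
\]

For the last assertions, consider a trajectory on $[0,T]$ from $y$. The sum of its cost and $\Lambda|y-S_0|$ is at least $J^*+|y-S_0|$. Also $C_0+v\ge J^*+1$. So $h^0+v\ge J^*$, with equality on $\M_t$. Conversely, equality at $(t,x)$ yields trajectories through $(t,x)$ with $y\to S_0$ and cost tending to $J^*$. Lemma \ref{lem:compact} then gives $x\in\M_t$.
\end{proof}

\subsection{Regularity at Positive Times}
Along $X\in\M$, put
\[
 \begin{pmatrix}Q_t&V_t\\V_t^\top&R_t\end{pmatrix}=-\tfrac12D^2_{(S,A)}\mathcal H(S_t,A_t,P_t),\qquad F=\tfrac12D^2G(S_T).
\]
The backward Riccati equation is
\begin{equation}\label{eq:Z}
 -\dot Z=E^\top Z+ZE-(ZB+V)R^{-1}(ZB+V)^\top+Q,\qquad Z_T=F.
\end{equation}
The next proposition says that a phase transition can only be located at time zero. Its first part is classical in the calculus of variations \cite[Chapter 6]{CS}; we include a proof for our setting.

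\begin{proposition}\label{prop:reg}
Assume \ref{A1}--\ref{A4}.

\textup{(i)} For $X\in\M$ and $t>0$, the function $v$ is smooth near $(t,S_t)$, and $Dv(t,S_t)=-P_t$. The matrix $Z_t=\frac12D^2v(t,S_t)$ solves \eqref{eq:Z} on $(0,T]$, and $|Z_t|\le C/t$ uniformly in $X$.

\textup{(ii)} For each $\tau\in(0,T)$ there is a subsolution $w$ on $[\tau,T]$ with $D^2w\ge-C_\tau$ and $w(T,\cdot)\le G$, such that $w(t,\cdot)=v(t,\cdot)$ near $\M_t$ for each $t$. The function $\rho=w(\tau,\cdot)$ is smooth, has bounded derivatives, and satisfies $\rho+h^0(\tau,\cdot)\ge J^*$.
\end{proposition}
\begin{proof}
(i) Freezing the control of $X$ gives the upper bound in
\begin{equation}\label{eq:pinch}
 -C|y|^2/t\le v(t,S_t+y)-v(t,S_t)+P_t\cdot y\le C|y|^2 .
\end{equation}
By Lemma \ref{lem:come}, the semiconvex function $J^*-h^0(t,\cdot)$ touches $v(t,\cdot)$ from below at $S_t$. Its subgradient there must be $-P_t$, which gives the lower bound. In particular, all minimizers through $(t,S_t)$ have the same co-state at time $t$, and so they coincide.

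Take optimal controls from points $(t',x)$ tending to $(t,S_t)$, and precede them by $A$ on $[0,t']$. This gives a minimizing sequence for $J^{MF}$, whose only possible limit is $X$. So, for $(t',x)$ near $(t,S_t)$, every optimal state and co-state stays near $(S,P)$. It therefore has the form $(S^z,P^z)$, the solution of the Hamiltonian system with terminal data $(z,-DG(z))$, for some $z$ near $S_T$.

We claim that $D_zS_t^z$ is invertible at $z=S_T$. Suppose that it annihilates a vector $e\ne0$. Then $p=(D_zP_t^z)e\ne0$, since the Hamiltonian flow is a local diffeomorphism. Take $z=S_T+\varepsilon e$ and $x_\varepsilon=S_t^z$, so that $dx_\varepsilon/d\varepsilon=O(\varepsilon)$. Let $U_\varepsilon(x)$ be the cost from $(t,x)$ of the control of this extremal. The adjoint equation and stationarity in the control give
\[
 DU_\varepsilon(x_\varepsilon)=-P_t^z=-P_t-\varepsilon p+O(\varepsilon^2),\qquad
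 \frac{d}{d\varepsilon}\big[U_\varepsilon(x_\varepsilon)\big]=-P_t^z\cdot\frac{dx_\varepsilon}{d\varepsilon}.
\]
Hence $U_\varepsilon(x_\varepsilon)=v(t,S_t)-P_t\cdot(x_\varepsilon-S_t)+O(\varepsilon^3)$. For $y=O(\varepsilon)$ we obtain
\[
 v(t,S_t+y)\le U_\varepsilon(S_t+y)\le v(t,S_t)-P_t\cdot y-\varepsilon p\cdot y+C|y|^2+O(\varepsilon^3).
\]
Choosing $y=c\varepsilon p$ with $c$ small, and then $\varepsilon$ small, contradicts \eqref{eq:pinch}. This proves the claim.

By the inverse function theorem, the optimal $z$ is the unique point near $S_T$ with $S^z_{t'}=x$, and it is smooth in $(t',x)$. So $v$ is smooth there. Differentiating $\partial_tv=H(x,-Dv)$ twice gives \eqref{eq:Z}, and \eqref{eq:pinch} bounds $Z_t$.

(ii) Off $\M_\tau$ we have $J^*-h^0(\tau,\cdot)<v(\tau,\cdot)$, and $h^0=C_0$ far away. A partition of unity gives a smooth $\rho$ between these two functions that equals $v(\tau,\cdot)$ near $\M_\tau$ and is constant far away. Put $w=-h_{\tau,-\rho}$ and apply Lemma \ref{lem:come}(i). Dynamic programming gives $w\le v$. By the proof of (i), each point near $\M_t$ lies on a trajectory that is optimal from a point near $\M_\tau$ at time $\tau$. That trajectory gives $w\ge v$ there.
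\end{proof}

\section{Fluctuations of the Mean-Field Limit}

\subsection{Linear-Quadratic-Gaussian Approximation}
Along a trajectory, let $\Theta_t=\Theta(S_t,A_t)$, $\tilde E_t=D\tilde b(S_t)$ and $\tilde\Theta_t=\operatorname{diag}\tilde b(S_t)$. The forward Riccati equation is
\begin{equation}\label{eq:Pi}
 \dot\Pi=E\Pi+\Pi E^\top+\Theta-\Gamma,\qquad\Gamma=\Pi\tilde E^\top\tilde\Theta^{-1}\tilde E\Pi .
\end{equation}
Along $X\in\M$ we solve it with $\Pi_0=0$. Under \ref{A1}--\ref{A4} we define
\begin{equation}\label{eq:c}
 c_N(X)=\int_0^T\tr(Q_t\Pi_t+Z_t\Gamma_t)\,dt+\tr(F\Pi_T)-P_0\cdot\zeta_N,\qquad c_N^*=\min_{X\in\M}c_N(X).
\end{equation}
When $Z$ is bounded, $c_N(X)$ is the LQG correction of \cite{P}. In general $\Pi_t=O(t)$, $\Gamma_t=O(t^2)$ and $Z_t=O(1/t)$, so the integrand is $O(t)$. Hence $c_N$ is finite and continuous on $\M$, and the minimum is attained.

For a fixed $X\in\M$, consider the quadratic form
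\[
 q(s,a)=\int_0^T\big(s\cdot Qs+2s\cdot Va+a\cdot Ra\big)dt+s_T\cdot Fs_T .
\]
We use the same letter for a quadratic form and its symmetric bilinear form. Let $s[a]$ solve $\dot s=Es+Ba$ with $s_0=0$. The uncontrolled Gaussian model is
\[
 d\fx=E\fx\,dt+\Theta^{1/2}dW,\qquad d\fu=\tilde E\fx\,dt+\tilde\Theta^{1/2}d\tilde W,\qquad\fx_0\sim\mathcal N(0,\theta\bar\Pi),\quad\fu_0=0,
\]
with independent noises. A control $\fa$ adapted to $\fu$ has cost $LQG_\theta[\fa]=\E\,q(s[\fa]+\fx,\fa)$.

We transfer linear controls to the $N$-agent problem by subtracting the predicted signals from the observed ones. This is the device of purified outputs \cite{BBN}, and it lets the gains grow with $N$.

\begin{lemma}\label{lem:linear}
Assume \ref{A1}--\ref{A3} and let $X\in\M$. Let $\fa_t=\int_0^t\mathcal K(t,r)\,d\fu_r$, where the kernel is deterministic and $|\mathcal K|\le N^{1/20}$. Define a policy by
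\[
 u_t=\Upsilon_t-\int_0^t\tilde b(S_r^\alpha)\,dr,\qquad a_t=\int_{[0,t)}\mathcal K(t,r)\,du_r,\qquad\alpha_t=A_t+\operatorname{proj}(a_t),
\]
where $\operatorname{proj}$ is the projection onto the ball of radius $N^{-2/5}$. Then, uniformly in $\mathcal K$ and $X$,
\[
 N(J_N[\alpha]-J^*)=LQG_{\theta_N}[\fa]-P_0\cdot\zeta_N+O(N^{-1/5}).
\]
\end{lemma}
\begin{proof}
Given $\Upsilon$, the definition is a Lipschitz Volterra equation, so it determines a policy. Add to the cost the identity for $\E\,d\big(P_t\cdot(\Sigma_t-S_t)\big)$ and expand to second order, as in \cite[Lemma 4.1]{P}. The linear terms cancel by the co-state equation and $D_A\mathcal H=0$. Both $\Sigma-S$ and $\alpha-A$ are $O(N^{-2/5})$ in every $L^p$, so
\[
 J_N[\alpha]-J^*=-P_0\cdot\zeta_N/N+\E\,q(\Sigma-S,\alpha-A)+O(N^{-6/5}).
\]
By \eqref{eq:xi} and \eqref{eq:mom}, with errors measured in any $L^p$,
\[
 d\xi=\big(E\xi+O(N^{-9/10})\big)dt+dM,\qquad du=\big(\tilde E\xi+O(N^{-9/10})\big)dt+d\tilde M .
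\]
The martingales $M$ and $\tilde M$ are orthogonal, and their brackets have densities $N^{-1}(\Theta_t+O(N^{-2/5}))$ and $N^{-1}(\tilde\Theta_t+O(N^{-2/5}))$.

It follows that $\|a_t\|_{L^p}\le C_pN^{-9/20}$ for every $p$, so the projection changes $a_t$ by $O(N^{-2})$ in $L^2$. Also $\Sigma-S=\xi+s[\alpha-A]+O(N^{-4/5})$. We may thus replace $q(\Sigma-S,\alpha-A)$ by $q(s[a]+\xi,a)$, with expected error $O(N^{-6/5})$. Finally, solving the two linear equations above shows that the second moments of $(\xi,a)$, at any pair of times, are $N^{-1}$ times those of $(\fx,\fa)$, up to $O(N^{1/10}N^{-7/5})$.
\end{proof}

\begin{proposition}\label{prop:upper}
Assume \ref{A1}--\ref{A4} and $\theta_N\to0$. For $X\in\M$ and $\tau>0$, let $\hat\fx$ be the Kalman estimate of $\fx$ computed with $\Pi_0=0$, and put
\[
 \fa^\tau_t=-\mathbf 1_{t>\tau}\,R_t^{-1}(Z_tB_t+V_t)^\top\hat\fs_t,\qquad\hat\fs=s[\fa^\tau]+\hat\fx .
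\]
The policy that Lemma \ref{lem:linear} associates with $\fa^\tau$ satisfies $N(J_N[\alpha]-J^*)=c_N(X)+O(\tau^2)+o(1)$, uniformly in $X$.
\end{proposition}
\begin{proof}
For fixed $\tau$ the kernel is bounded, so $LQG_{\theta_N}[\fa^\tau]\to LQG_0[\fa^\tau]$. When $\theta=0$, the estimation error is independent of past observations and has covariance $\Pi$. The process $\hat\fs$ is driven by innovations with covariance $\Gamma\,dt$. It\^o's formula for $\hat\fs\cdot Z\hat\fs$ on $[\tau,T]$ gives
\[
 LQG_0[\fa^\tau]=\int_0^T\tr(Q\Pi)\,dt+\tr(F\Pi_T)+\int_\tau^T\tr(Z\Gamma)\,dt
 +\E\Big[\hat\fs_\tau\cdot Z_\tau\hat\fs_\tau+\int_0^\tau\hat\fs\cdot Q\hat\fs\,dt\Big].
\]
The last term is $O(\tau^2)$, because $\E|\hat\fs_t|^2\le Ct^3$ for $t\le\tau$.
\end{proof}

\subsection{The Exact Filter}
The obstacle identified in \cite{P} is that weak convergence does not control conditional laws. We need only the conditional covariance, and we obtain it uniformly over policies. Let $\Pi^\alpha$ solve \eqref{eq:Pi} along the random trajectory $(S^\alpha,\alpha)$, with $\Pi_0^\alpha=\theta_N\bar\Pi$.

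\begin{lemma}\label{lem:cov}
Assume \ref{A1}. For every sequence of policies and every $t\in(0,T]$,
\[
 N\cov(\Sigma_t\,|\,\mathcal G_t)-\Pi_t^\alpha\to0\quad\text{in probability}.
\]
\end{lemma}
\begin{proof}
Fix $n$, and let $\eta=t/n$, $t_i=i\eta$ and $g_i^\upsilon=D\log\tilde b^\upsilon(S^\alpha_{t_i})$. Let $\mathbb P$ be the law of $(\Sigma,\Upsilon)$ on $[0,t]$. Define $\mathbb P'$ by keeping the policy and the transition rates, but giving signal $\upsilon$ the intensity
\[
 N\tilde b^\upsilon(S_r^\alpha)\exp(g_i^\upsilon\cdot\xi_{t_i}),\qquad t_i<r\le t_{i+1}.
\]
If $\lambda,\lambda'$ denote the two intensities, the relative entropy of $\mathbb P$ with respect to $\mathbb P'$ is
\[
 \E\sum_\upsilon\int_0^t\Big(\lambda\log\frac\lambda{\lambda'}-\lambda+\lambda'\Big)dr\le\E\sum_\upsilon\int_0^t\frac{(\lambda-\lambda')^2}{\lambda'}\,dr\le C(\eta+1/N).
\]
For the last step we used \eqref{eq:mom}, the bound $\lambda'\ge cN$, and
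\[
 |\lambda-\lambda'|\le CN\big(|\xi_r-\xi_{t_i}|+\eta|\xi_{t_i}|+|\xi_r|^2+|\xi_{t_i}|^2\big).
\]
Let $\mu,\mu'$ be the conditional laws of $\sqrt N\xi_t$ given $\mathcal G_t$ under $\mathbb P,\mathbb P'$. Pinsker's inequality gives
\begin{equation}\label{eq:TV}
 \E\|\mu-\mu'\|_{TV}\le2\|\mathbb P-\mathbb P'\|_{TV}\le C\sqrt{\eta+1/N}.
\end{equation}

We compute $\mu'$ by Bayes' formula. Fix an observation path, which fixes the control path. Put
\[
 \Lambda_i^\upsilon=\int_{t_i}^{t_{i+1}}\tilde b^\upsilon(S_r^\alpha)\,dr,\qquad u_i^\upsilon=\sqrt N\big(\Upsilon^\upsilon_{t_{i+1}}-\Upsilon^\upsilon_{t_i}-\Lambda_i^\upsilon\big).
\]
Let $\pi$ be the law of $(x_i)_{i=0}^n=(\sqrt N\xi_{t_i})_{i=0}^n$ when this control path is applied deterministically. The posterior under $\mathbb P'$ is $\pi$ reweighted by
\[
 \prod_{i<n,\,\upsilon}\exp\Big(u_i^\upsilon\,g_i^\upsilon\cdot x_i-N\Lambda_i^\upsilon\,\phi\big(g_i^\upsilon\cdot x_i/\sqrt N\big)\Big),\qquad\phi(y)=e^y-1-y .
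\]
Maximizing in $x_i$ shows that each exponent is at most $(u_i^\upsilon)^2/\Lambda_i^\upsilon$.

Take any sequence of observation paths, indexed by $N$, for which the $u_i^\upsilon$ are bounded. Pass to a subsequence along which $u,\Lambda,g$ converge, as does the covariance matrix of $(\fx_{t_i})_i$ in the Gaussian model along $(S^\alpha,\alpha)$ with $\theta=\theta_N$. Under the deterministic control, \eqref{eq:xi} gives
\[
 \sqrt N\xi_r=\Phi(r,0)\sqrt N\Big(\xi_0+\int_0^r\Phi(0,s)\,dM_s\Big)+O(N^{-1/2})\quad\text{in }L^2 .
\]
The rescaled martingale has vanishing jumps, and its bracket differs from the Gaussian one by $o(1)$. By the martingale central limit theorem \cite[Theorem 7.1.4]{EK}, $\pi$ converges to the Gaussian law. All its moments converge too, by \eqref{eq:mom}.

The weights are bounded and converge locally uniformly to
\[
 \prod_{i<n,\,\upsilon}\exp\Big(u_i^\upsilon\,g_i^\upsilon\cdot x_i-\tfrac12\Lambda_i^\upsilon(g_i^\upsilon\cdot x_i)^2\Big).
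\]
So $\mu'$ converges, with its moments, to a Gaussian law whose covariance does not depend on $u$. Up to $o(1)$, this covariance is that of a Kalman filter with observations at the times $t_i$. It follows \eqref{eq:Pi} without the term $\Gamma$ between these times, and at $t_i$ it decreases by
\[
 \Pi\Big(\sum_\upsilon\Lambda_i^\upsilon g_i^\upsilon(g_i^\upsilon)^\top\Big)\Pi+O(\eta^2)=\eta\,\Pi\tilde E^\top\tilde\Theta^{-1}\tilde E\Pi+O(\eta^2).
\]
By Gronwall's inequality it equals $\Pi_t^\alpha+O(\eta)$, uniformly in the control.

The $u_i^\upsilon$ are bounded in $L^2(\mathbb P)$. Hence, with $\mathbb P$-probability tending to one, $|\cov\mu'-\Pi_t^\alpha|\le C\eta$ and the centered fourth moment $m_4(\mu')$ is at most $C$, where $C$ does not depend on $\eta$. Also $\E\,m_4(\mu)\le C$ by \eqref{eq:mom}. Writing a covariance as $\frac12\iint(x-y)(x-y)^\top$ and applying Cauchy--Schwarz, we get
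\[
 |\cov\mu-\cov\mu'|^2\le C\|\mu-\mu'\|_{TV}\big(m_4(\mu)+m_4(\mu')\big).
\]
Now use \eqref{eq:TV}, and let $N\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{The Lower Bound}
We evaluate subsolutions along the conditional mean.

\begin{lemma}\label{lem:verify}
Let $f$ be a subsolution on $[t_1,t_2]$ and let $y\in\R^d$. Let $\bar f$ be the mollification of $f(t,\cdot-y)$ in $x$ at scale $N^{-2}$. For every policy of finite cost,
\[
 \E\Big[\int_{t_1}^{t_2}\hat L_t\,dt+f(t_2,\hat\Sigma_{t_2}-y)-f(t_1,\hat\Sigma_{t_1}-y)\Big]\ge\E\int_{t_1}^{t_2}\mathcal R_t\,dt-C(t_2-t_1)|y|-CN^{-2},
\]
where, with $\bar f$ and $D\bar f$ evaluated at $(t,\hat\Sigma_t)$ unless shown otherwise,
\[
 \mathcal R_t=\hat L_t-L(\hat\Sigma_t,\alpha_t)+D\bar f\cdot\big(\hat b_t-b(\hat\Sigma_t,\alpha_t)\big)
 +N\sum_\upsilon\hat\lambda_t^\upsilon\Big(\bar f(t,\hat\Sigma_t+j_t^\upsilon)-\bar f-D\bar f\cdot j_t^\upsilon\Big).
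\]
If $D^2f(t,\cdot)\ge-K_t$ with $K_t\ge0$, then $\mathcal R_t\ge-C(\Xi_t+K_tN\Xi_t^2)$. The constants depend on $f$ only through its Lipschitz constant.
\end{lemma}
\begin{proof}
Since $b$ and $L$ are Lipschitz in $x$ uniformly in $A$, we have
\[
 \partial_t\bar f+D\bar f\cdot b+L\ge-C(|y|+N^{-2})
\]
for almost every $t$ and all $x,A$. Apply the chain rule to the finite variation process \eqref{eq:filter} and take expectations. The bound on $\mathcal R_t$ follows from Taylor's formula about $\hat\Sigma_t$ and from \eqref{eq:jump}.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A4}. Then
\[
 -C(1+\theta_N^2\log N)\le N(J_N^*-J^*)\le C .
\]
If $\theta_N^2\log N\to0$, then
\begin{equation}\label{eq:formula}
 N(J_N^*-J^*)=c_N^*+o(1).
\end{equation}
In that case the policy of Proposition \ref{prop:upper}, taken at a minimizer of $c_N$ with $\tau\to0$ slowly enough, is within $o(1/N)$ of optimal. Moreover, for any policies within $o(1/N)$ of optimal, there are random $X^N=(S^N,A^N,P^N)\in\M$ such that $\sup_t|\Sigma_t-S_t^N|\to0$ and $c_N(X^N)-c_N^*\to0$ in probability.
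\end{theorem}
\begin{proof}
The upper bounds follow from Lemma \ref{lem:linear} with $\mathcal K=0$ and from Proposition \ref{prop:upper}.

\emph{Step 1: the initial interval.} Apply Lemma \ref{lem:verify} on $[0,\tau]$ with $f=-h^\delta$, $\delta=N^{-2}$ and $y=\zeta_N/N$. Then $\hat\Sigma_0-y=S_0$ and $h^\delta(0,S_0)\le\Lambda\delta$. By Lemma \ref{lem:come} and \eqref{eq:mom},
\[
 -\E\int_0^\tau\mathcal R_t\,dt\le\frac CN\int_0^\tau\Big(1+\frac{(\theta_N+t)^2+N^{-2}}{t+N^{-2}}\Big)dt .
\]
So, for every policy and every $\tau\le T$,
\begin{equation}\label{eq:stage1}
 \E\int_0^\tau\hat L_t\,dt\ge\E\,h^0\big(\tau,\hat\Sigma_\tau-\zeta_N/N\big)-\frac CN\big(\tau+\theta_N^2\log N+N^{-1}\big).
\end{equation}
Take $\tau=T$. Since $\E G(\Sigma_T)\ge\E G(\hat\Sigma_T-\zeta_N/N)-C/N$ and $h^0(T,\cdot)+G\ge J^*$, the first lower bound follows.

\emph{Step 2: a nearby minimizer.} Now assume $\theta_N^2\log N\to0$, and take policies with $J_N[\alpha]\le J_N^*+o(1/N)$. By \eqref{eq:half}, the nonnegative variable $J^{MF}[\alpha]-J^*$ tends to zero in probability. By Lemma \ref{lem:compact} we can choose $X^N\in\M$ measurably so that
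\[
 \int_0^T\min\{1,|\alpha_t-A_t^N|\}\,dt\to0\quad\text{in probability}.
\]
We do not need $X^N$ to be adapted. A superscript $N$ will mark coefficients computed along $X^N$. By Gronwall's inequality and \eqref{eq:mom}, both $\Sigma-S^N$ and $\Pi^\alpha-\Pi^N$ tend to zero uniformly, in probability. Lemma \ref{lem:cov} and Taylor's formula then give, in probability for each $t>0$,
\begin{equation}\label{eq:limits}
 \hat\Sigma_t-S_t^N\to0,\qquad N\cov(\Sigma_t|\mathcal G_t)-\Pi_t^N\to0,\qquad Nj_t^\upsilon-\Pi_t^ND\log\tilde b^\upsilon(S_t^N)\to0 .
\end{equation}

\emph{Step 3: the remaining interval.} Fix $\tau\in(0,T)$. Apply Lemma \ref{lem:verify} on $[\tau,T]$ with $y=0$ and $f=w$ from Proposition \ref{prop:reg}. With probability tending to one, the segment from $\hat\Sigma_t$ to $\hat\Sigma_t+j_t^\upsilon$ lies in a neighborhood of $\M_t$ on which $w=v$ is smooth. By \eqref{eq:limits},
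\[
 N\mathcal R_t-\tr(Q_t^N\Pi_t^N)-\tr(Z_t^N\Gamma_t^N)\to0
\]
in measure on $[\tau,T]\times\Omega$. The first trace comes from the terms in $L$ and $b$, because $Dv=-P$. The second comes from the jumps, because $D^2v=2Z$.

We also have $N\mathcal R_t\ge-C_\tau(N\Xi_t+N^2\Xi_t^2)$, and this lower bound is bounded in $L^2$ by \eqref{eq:mom}. So Fatou's lemma applies. In the same way,
\[
 N\,\E\big[G(\Sigma_T)-G(\hat\Sigma_T)\big]=\E\tr(F^N\Pi_T^N)+o(1).
\]
Using $w(T,\cdot)\le G$, we obtain
\begin{multline}\label{eq:stage2}
 \E\Big[\int_\tau^T\hat L_t\,dt+G(\Sigma_T)\Big]\\
 \ge\E\rho(\hat\Sigma_\tau)+\frac1N\E\Big[\int_\tau^T\tr(Q^N\Pi^N+Z^N\Gamma^N)\,dt+\tr(F^N\Pi_T^N)\Big]-o(1/N).
\end{multline}

\emph{Step 4: conclusion.} Since $h^0(\tau,\cdot)+\rho\ge J^*$,
\[
 h^0\big(\tau,\hat\Sigma_\tau-\zeta_N/N\big)+\rho(\hat\Sigma_\tau)\ge J^*+D\rho(\hat\Sigma_\tau)\cdot\zeta_N/N-C_\tau N^{-2}.
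\]
Here $D\rho(\hat\Sigma_\tau)+P^N_\tau\to0$ in $L^1$, and $P_\tau^N=P_0^N+O(\tau)$. Add \eqref{eq:stage1} and \eqref{eq:stage2}, and recall that the integrand in \eqref{eq:c} is $O(t)$. This gives
\[
 N(J_N[\alpha]-J^*)\ge\E\,c_N(X^N)-C\tau-o(1),
\]
with $C$ independent of $\tau$. The left side is at most $c_N^*+o(1)$, and $c_N(X^N)\ge c_N^*$. Letting $\tau\to0$ proves \eqref{eq:formula} and the last assertion.
\end{proof}

\begin{remark}\label{rem:repair}
Assume \ref{A1}--\ref{A3} and $\theta_N\to\theta$. Suppose, as in the conjecture, that the minimizer is unique and that \eqref{eq:Z} is solvable on $[0,T]$. Then \eqref{eq:formula} holds with $\Pi_0=\theta\bar\Pi$, and \ref{A4} is not needed.

Indeed, the smoothness argument in Proposition \ref{prop:reg} used \ref{A4} only for uniqueness and for the invertibility of $D_zS^z_t$. The latter now holds on $[0,T]$ because $D_zP_t^z=-2Z_tD_zS_t^z$. So Proposition \ref{prop:upper} and Steps 2 and 3 apply with $\tau=0$. For $\rho$ take a smooth minorant of $v(0,\cdot)$ that equals it near $S_0$ and is constant far away.
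\end{remark}

\subsection{Logarithmic Gains at a Degenerate Minimizer}
At $X\in\M$, the second variation $\mathcal Q(a)=q(s[a],a)$ is nonnegative. A \emph{null direction} is a smooth $\varphi\ne0$ with $\mathcal Q(\varphi)=0$. Its coupling to a displacement $y$ of the initial state is
\[
 \ell(y)=2q\big((s[\varphi],\varphi),(\Phi(\cdot,0)y,0)\big).
\]
The planner can bet on $\varphi$ once in each dyadic time interval, with the same expected gain each time.

\begin{theorem}\label{thm:log}
Assume \ref{A1}--\ref{A3}. Let $X\in\M$ have a null direction $\varphi$, and let $g=D\tilde b^\upsilon(S_0)$ for some $\upsilon$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\ell(\bar\Pi g)\ne0$, then $N(J_N^*-J^*)\le C-c\,\theta_N^2\log N$. If also \ref{A4} holds and $\theta_N\to0$, then
\[
 N(J_N^*-J^*)\le c_N(X)-c\,\theta_N^2\log N+o(1).
\]
\item If $\theta_N=0$, $\varphi_0=0$ and $\ell(\Theta_0g)\ne0$, then $N(J_N^*-J^*)\le C-c\log N$.
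\end{enumerate}
\end{theorem}
\begin{proof}
Put $(k,\gamma,y)=(0,\theta_N,\bar\Pi g)$ in case (a), and $(k,\gamma,y)=(1,1,\frac12\Theta_0g)$ in case (b). In both cases $|\varphi_t|\le Ct^k$. In the Gaussian model, $\E|\fu_r|^2\le Cr$, and for $t\ge r$,
\begin{equation}\label{eq:corr}
 \E[\fx_t\fu_r^\upsilon]=\int_0^r\Phi(t,s)\cov(\fx_s)D\tilde b^\upsilon(S_s)\,ds=\gamma r^{k+1}\Phi(t,0)y+O(r^{k+2}).
\end{equation}
Let $\tau_i=2^iN^{-1/50}$ for $1\le i\le n=\lfloor\frac1{100}\log_2N\rfloor$, so that $\tau_n\le N^{-1/100}$. For $|\varepsilon|\le1$, define
\[
 \fa'_t=\varepsilon\gamma\varphi_t\sum_{\tau_i<t}\tau_i^{-k-1}\fu^\upsilon_{\tau_i},\qquad
 \fa''_t=-\varepsilon\gamma\varphi_t\sum_{\tau_i\ge t}\tau_i^{-k-1}\fu^\upsilon_{\tau_i}.
\]
The control $\fa'$ is adapted, with kernel $O(N^{1/25})$. The difference $\fa'-\fa''$ is a random multiple of $\varphi$, and $\varphi$ lies in the kernel of the nonnegative form $\mathcal Q$. So, for any square integrable control $\fa$,
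\begin{equation}\label{eq:three}
 LQG_{\theta_N}[\fa+\fa']-LQG_{\theta_N}[\fa]=\E\mathcal Q(\fa'')+2\E\mathcal Q(\fa'',\fa)+2\E\,q\big((s[\fa'],\fa'),(\fx,0)\big).
\end{equation}

Summing a geometric series gives
\[
 \|\fa_t''\|_{L^2(\Omega)}\le C|\varepsilon|\gamma\,t^k\max\{t,\tau_1\}^{-k-1/2}\,\mathbf 1_{t\le\tau_n}.
\]
Hence the first term of \eqref{eq:three} is at most $C\varepsilon^2\gamma^2n$. In the third term, the $i$th summand of $\fa'$ and its state response vanish before $\tau_i$. By \eqref{eq:corr}, that summand contributes $\varepsilon\gamma^2\ell(y)+O(\tau_i)$. Fix $\varepsilon$ small and of sign opposite to $\ell(y)$. The first and third terms then total at most $-c\gamma^2\log N+o(1)$.

Taking $\fa=0$ and applying Lemma \ref{lem:linear} proves (b) and the first part of (a). For the second part, take $\fa=\fa^\tau$ from Proposition \ref{prop:upper}. For large $N$ its support is disjoint from that of $\fa''$. The middle term of \eqref{eq:three} is then at most $C_\tau\int_0^T\|\fa''_t\|_{L^2(\Omega)}dt=O(\sqrt{\tau_n})$. Let $N\to\infty$ and then $\tau\to0$.
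\end{proof}

\begin{remark}\label{rem:full}
A planner who sees $\Sigma$ can use $u=\xi-\xi_0$ in Lemma \ref{lem:linear}, with $\fu=\fx$ when $\theta_N=0$. The proof above then applies with $k=0$, $\gamma=1$ and any $y$ in the range of $\Theta_0$. If $\ell(y)\ne0$, this planner gains $c\log N/N$ even from a known initial state. So Theorem \ref{thm:main} depends on the noise in the observations.
\end{remark}

\section{Examples}

\subsection{Ising Model}
We take the two-state model of \cite[Section 5.1]{P} with no external field. In terms of the magnetization $S\in[-1,1]$ and the flip rates $\alpha^0,\alpha^1$,
\begin{gather*}
 b=\alpha^0(1-S)-\alpha^1(1+S),\qquad\tilde b=\tfrac{\mathbf q}2(1-S,\,1+S),\qquad G=0,\\
 L=\bs\beta^{-1}\Big(\tfrac{1-S}2\,\alpha^0(\log\alpha^0-1)+\tfrac{1+S}2\,\alpha^1(\log\alpha^1-1)\Big)-\tfrac{\mathbf J}2S^2,
\end{gather*}
where $\bs\beta,\mathbf q>0$. To make the rates bounded, we confine each to $(\frac15,5)$. We add to $L$ a smooth convex barrier in each rate, which vanishes on $[\frac14,4]$ and diverges at the endpoints. We parametrize $(\frac15,5)$ by $\R$ using a logistic function with value and slope $1$ at zero.

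The drift is linear in the rates, and $L$ has a positive definite Hessian in them for $|S|<1$. So \ref{A1}--\ref{A4} hold, and Theorem \ref{thm:main} applies for every coupling and every horizon.

\begin{theorem}
Let $S_0=0$, $\kappa=\bs\beta\mathbf J\in(1,\frac32]$, $\omega=\sqrt{\kappa-1}$ and $T=(\pi-\arctan\omega)/(2\omega)$. Then the mean-field minimizer is unique, and \eqref{eq:formula} holds if and only if $\theta_N^2\log N\to0$. If $\theta_N=1$, then $J^*-J_N^*$ is of exact order $\log N/N$.
\end{theorem}
\begin{proof}
Let $p=\bs\beta P$ along a minimizer. While $e^{|2p|}\le4$, the optimal rates are $e^{\pm2p}$, and
\[
 \dot S=2(\sinh2p-S\cosh2p),\qquad\dot p=\sinh2p-\kappa S,\qquad p_T=0.
\]
Backward in time, the region $|\sinh2p|\le\kappa$ is invariant, and $e^{|2p|}<4$ there. So these equations hold throughout.

They conserve $\cosh2p-S\sinh2p+\kappa S^2/2$. With $r=S_T^2$ and $Y=r-S^2$, this means that $\cosh2p-S\sinh2p=1+\kappa Y/2$. Direct computation then gives
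\begin{equation}\label{eq:duffing}
 \ddot S=-4\omega^2S-2\kappa^2SY,\qquad\dot S^2=4\kappa r-4\omega^2S^2+\kappa^2Y^2,\qquad\dot S_T=-2S_T .
\end{equation}
Since $2\omega\cot2\omega T=-2$, every smooth $s$ with $s_0=0$ satisfies
\[
 I(s):=\int_0^T(\dot s^2-4\omega^2s^2)\,dt+2s_T^2=\int_0^T(\dot s-2\omega s\cot2\omega t)^2\,dt\ge0 .
\]
Multiplying the first equation of \eqref{eq:duffing} by $S$ and integrating gives $I(S)=2\kappa^2\int S^2Y$.

Suppose that $r>0$. Then $r\int Y=\int S^2Y+\int Y^2\ge0$, so $\int S^2\le rT$. Also $Y^2-2S^2Y=3Y^2-2rY\ge-r/3$, as $r\le1$. Substituting the second equation of \eqref{eq:duffing} into $I(S)$, we find
\[
 0=4\kappa rT+2r-8\omega^2\int S^2+\kappa^2\int(Y^2-2S^2Y)\ge rT\Big(8-4\kappa-\frac{\kappa^2}3\Big)>0.
\]
This is a contradiction. So $S_T=p_T=0$, and the only minimizer is $S\equiv0$.

At this minimizer, $q(s,a)=\int\big(|a|^2/(4\bs\beta)-\mathbf Js^2/2\big)dt$, and the linearized dynamics are $\dot s=-2s+a^0-a^1$. Take $s=\sin2\omega t$ and $\varphi=\frac12(\dot s+2s)(1,-1)$. Then $\mathcal Q(\varphi)=I(s)/(8\bs\beta)=0$, and
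\[
 \ell(y)=-\mathbf Jy\int_0^Te^{-2t}\sin2\omega t\,dt\ne0\quad\text{for }y\ne0.
\]
So Theorem \ref{thm:log}(a) applies. If $\theta_N^2\log N$ stays away from zero along a subsequence, pass to a further one along which $\theta_N$ converges. If the limit is positive, the first bound in (a) contradicts \eqref{eq:formula}. If it is zero, the second does. The remaining assertions follow from Theorem \ref{thm:main} and the first bound in (a).
\end{proof}

\subsection{SIR Epidemic Model}
Let $S^0,S^1,S^2$ be the susceptible, infectious and recovered fractions. A susceptible agent is infected at rate $\mathbf b(1+\tanh A)S^1$. An infectious agent recovers at rate $\bs\gamma$ and is tested at rate $\bs\nu$. The three constants are positive. We take $L=A^2/2$, so that \ref{A1} and \ref{A2} hold for every smooth $G$. The control reaches $S^2$ only through $S^1$, so \ref{A4} fails.

\begin{proposition}
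For every $T>0$ and every interior $S_0$, there is a smooth $G$ such that the mean-field minimizer is unique, \ref{A3} holds, and $J_N^*\le J^*-c\log N/N$ for large $N$ when $\theta_N=0$.
\end{proposition}
\begin{proof}
Linearize along the trajectory $\bar S$ of $A=0$. Let $z(x)$ be the recovered component of $\Phi(0,T)(x-\bar S_T)$, and let $\varphi_t$ be the recovered component of $\Phi(0,t)B_t$. Then $\varphi_0=0$ and $\dot\varphi_0=-\bs\gamma\mathbf bS_0^0S_0^1\ne0$. The derivative of $A\mapsto z(S_T^A)$ at zero is $\varphi$. Below, $\|\cdot\|$ is the norm of $L^2(0,T)$.

The second derivative of $A\mapsto S_T^A$ in a direction $a$ is bounded by $C\|a\|^2$ at every $A$. So $\frac12\|A\|^2-\lambda z(S_T^A)$ is strictly convex for small $\lambda$. The Hamiltonian is smooth for small co-states. The implicit function theorem, applied to the initial co-state, gives a critical point $A^\lambda=\lambda\varphi+O(\lambda^2)$ that is smooth in $\lambda$. By convexity it is the global minimizer. It therefore has the least energy among controls with the same value of $z$, and that value is $\lambda\|\varphi\|^2+O(\lambda^2)$.

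Thus, near $z=0$, the least energy $\frac12\|A\|^2$ needed to reach $z$ is a smooth function
\[
 \mathcal E(z)=\frac{z^2}{2\|\varphi\|^2}+O(z^3).
\]
Let $0\le\chi\le1$ be a cutoff with small support that equals one near zero, and put $G=z^4-\chi(z)\mathcal E(z)$. Then $J^{MF}[A]\ge z(S_T^A)^4$, and $J^{MF}$ vanishes only at $A=0$. The co-state is zero, so \ref{A3} holds.

The second variation is $\frac12\|a\|^2-\langle\varphi,a\rangle^2/(2\|\varphi\|^2)$, so $\varphi$ is a null direction. The number $-\ell(y)$ is the recovered component of $y$. Hence $\ell(\Theta_0D\tilde b)=\bs\nu\bs\gamma S_0^1\ne0$, and Theorem \ref{thm:log}(b) applies.
\end{proof}

\subsection{A Counterexample to the Conjecture}
The hypotheses of Theorem* 4.1 of \cite{P} are as follows.
\begin{itemize}
\item The data are continuous, and smooth near the minimizer. The rates are bounded, $L$ is bounded below and coercive, and \ref{A2} holds.
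\item The mean-field minimizer is unique and smooth, $R_t>0$, $\tilde\Theta_t>0$, and \eqref{eq:Z} is solvable on $[0,T]$.
\item The variable $\sqrt N(\Sigma_0-S_0)$ has a centered Gaussian limit, and $\zeta_N$ converges.
\end{itemize}
Its conclusion implies that $N(J_N^*-J^*)$ has a finite limit. Uniqueness of the minimizer cannot detect a tie in the Hamiltonian that lasts only an instant. We use such a tie to give the planner an almost free impulse after the signals have been seen.

\begin{theorem}\label{thm:counter}
For every integer $p\ge1$ there is a model with eight states, two controls and one signal that satisfies \ref{A1} and all the hypotheses above, and for which
\[
 J_N^*\le J^*-cN^{-\frac12-\frac1{4p}}\quad\text{for large }N.
\]
In this model \ref{A3} fails at exactly one time.
\end{theorem}
\begin{proof}
\emph{The model.} Each agent carries three labels in $\{\pm1\}$, with population averages $x,y,z$. Initially the agents are independent, and their labels are independent with means $0,0,\frac12$. So $\theta_N=1$ and $\zeta_N=0$. We take $T=2$ and $G=-xy$.

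The first label $\sigma_1$ never changes, and an agent emits signals at rate $2+\sigma_1$. The second label jumps to $\pm1$ at rate $(1\pm\mathsf v)/2$, where $\mathsf v$ is set by the control. The third label flips at rate $\frac12$ and serves as a clock. The mean-field dynamics are
\[
 \dot x=0,\qquad\dot y=\mathsf v-y,\qquad\dot z=-z .
\]
Put $g=(z-\frac1{2e})^{2p}$. Along every mean-field trajectory, $g$ vanishes only at $t=1$.

Choose three smooth functions on $\R$:
\begin{itemize}
\item $f$ is nondecreasing, with $f=0$ on $(-\infty,1]$ and $f=\frac12$ on $[2,\infty)$;
\item $\psi\ge0$ is coercive, has zero set $\{0\}\cup[1,2]$, and has $\psi''(0)>0$;
\item $\chi(r)=e^{-1/r}$ for $r>0$, and $\chi(r)=0$ otherwise.
\end{itemize}
For the control $A=(a,u)\in\R^2$, and with $\mu=4g\cosh^2g$, set
\[
 \mathsf v=\tfrac12\tanh a+f(u),\qquad L=a^2+\mu f(u)+\psi(u)+\chi(g-a)\sin^2u .
\]

\emph{The hypotheses.} Assumption \ref{A1} is immediate. For \ref{A2}, write $s=\frac12\tanh a$. Then $a^2=k(s):=(\operatorname{artanh}2s)^2$ is convex in $s$, and $\mu=k'(s_g)$ for $s_g=\frac12\tanh g$. For a given $\mathsf v\in(-\frac12,1)$,
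\[
 L\ge\min\big\{k(s)+\mu r:\ s+r=\mathsf v,\ |s|<\tfrac12,\ 0\le r\le\tfrac12\big\},
\]
and the right side is convex in $\mathsf v$. If $\mathsf v\le s_g$, the minimum has $r=0$, and $L$ attains it with $u=0$. Otherwise the minimum has $s\ge s_g$, and $L$ attains it with $a\ge g$ and $u\in[1,2]$. So the attainable pairs of $\mathsf v$ and cost bound form a convex epigraph. The drift is affine in $\mathsf v$, which proves \ref{A2}.

In the mean-field problem $x\equiv0$, so $J^{MF}=\int L\,dt\ge0$. When $g>0$, the cost $L$ vanishes only at $A=0$. Thus $J^*=0$, the unique minimizer is $A\equiv0$, and its co-state is zero. Assumption \ref{A3} fails only at $t=1$. Along the minimizer, $\tilde\Theta_t=2$, $Q=V=0$, and
\[
 R_t=\operatorname{diag}\big(1,\ \tfrac12\psi''(0)+\chi(g)\big)>0 .
\]
The linearized dynamics of $(x,y)$ are $\dot x=0$ and $\dot y=a/2-y$. Equation \eqref{eq:Z} is solved on all of $[0,2]$ by the matrix of the quadratic form
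\[
 -e^{t-2}xy-\frac{x^2}{16}\int_t^2e^{2(r-2)}dr .
\]

\emph{The policy.} If $\Upsilon_1>2$, use $A=(0,2)$ during $(1,1+\tau]$. Use $A=0$ in all other cases and at all other times. Write $x^N,y^N_t$ for the empirical averages.

At $A=(0,2)$ we have $L\le Cg$. The clock is uncontrolled, so $\E g\le C(\tau^{2p}+N^{-p})$ on this interval. The expected running cost is thus at most $C\tau(\tau^{2p}+N^{-p})$.

The signals depend only on the first labels, so
\[
 \E\big[y_2^N\,\big|\,x^N,\Upsilon\big]=\tfrac12\mathbf 1_{\{\Upsilon_1>2\}}\int_1^{1+\tau}e^{t-2}dt .
\]
The pair $\sqrt N(x^N,\Upsilon_1-2)$ is bounded in $L^2$ and converges in law to $(W,W+\sqrt2W')$, with $W,W'$ independent standard normals. Hence $\E[x^N\mathbf 1_{\{\Upsilon_1>2\}}]\ge cN^{-1/2}$ for large $N$. Therefore
\[
 J_N^*\le C\tau(\tau^{2p}+N^{-p})-c\,\tau N^{-1/2}.
\]
Take $\tau=\varepsilon N^{-1/(4p)}$ with $\varepsilon$ small.
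\end{proof}

By \eqref{eq:half}, the gain can never exceed $CN^{-1/2}$ under \ref{A1}. The exponents in Theorem \ref{thm:counter} approach this limit as $p\to\infty$.

\end{document}
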